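# A Cube-Root Law for the Barzilai and Borwein Gradient Method on Two Clusters of Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Raydan observed numerically that the Barzilai and Borwein method becomes very fast when the eigenvalues of the Hessian form two clusters. We determine how the speed depends on the width of the clusters. Let the spectrum of a strictly convex quadratic lie in $[a,a+\delta]\cup[b-\delta,b]$, and suppose that $\varepsilon=b\delta/(a(b-a))\le10^{-3}$. If the first reciprocal steplength lies in $[a,b]$, at distance at least $25\delta$ from $(a+b)/2$, then the method converges from every initial point, in every dimension, with R-linear factor at most $\rho=4(1-a/b)\,\varepsilon^{1/3}$. For small enough $\delta/(b-a)$, almost every initial point has this property for every first reciprocal steplength in $[a,b]$.

The exponent $1/3$, which compares with $1/2$ in the Conjugate Gradient bound, is optimal over long finite horizons. A problem in four variables converges no faster than $\rho/16$ per step for a number of iterations proportional to $(b-a)/\delta$. The exponent comes from a family of six-step cycles, each of which visits the lower cluster twice.

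## Chapter 1. Introduction

In this work, we study the gradient method of Barzilai and Borwein [2] on quadratics whose Hessian has two tight clusters of eigenvalues.

In Chapter 6 of his thesis [9], Raydan placed half of the eigenvalues in $[1,2]$ and half in $[499,500]$. He found that 60 iterations were enough for every large dimension he tried, and that the convergence looked superlinear. Elsewhere in the thesis he analyzed two exact eigenvalues, and compared the method with the Conjugate Gradient (CG) method. Together these parts suggest a question: *when two eigenvalues are thickened into clusters of width $\delta$, which power of $\delta$ governs the convergence?*

The existing rates do not see $\delta$. Dai and Liao [5] proved R-linear convergence, and Li and Sun [8] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan [10] showed that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$. It is attained on every matrix, however tightly its eigenvalues are clustered. Superlinear convergence is known for two eigenvalues, except on a balanced orbit [2, 3, 9], and for an open set of initial points when there are three unequally spaced eigenvalues [6]. We know of no earlier bound for two clusters that improves as they shrink.

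Let the spectrum lie in $[a,a+\delta]\cup[b-\delta,b]$, and put

$$
\kappa=\frac ba,\qquad \beta=1-\frac1\kappa,\qquad d=\frac{\delta}{b-a},\qquad \varepsilon=\kappa d .
$$

On this set $|(1-\lambda/a)(1-\lambda/b)|\le\beta^2\varepsilon$. So CG reduces the energy norm of the error by an average factor $\beta\varepsilon^{1/2}$ per step. We prove that, for $\varepsilon\le10^{-3}$, the corresponding factor for the Barzilai and Borwein method is

$$
\rho=4\beta\,\varepsilon^{1/3}=4\beta^{2/3}(\delta/a)^{1/3}. \tag{1.1}
$$

The only possible exceptions are runs in which every reciprocal steplength stays within $12\delta$ of $(a+b)/2$. The factor $\rho$ is smaller than $(\kappa-1)/(\kappa+1)$ throughout this range, and it involves neither the dimension nor the positions of the eigenvalues inside the clusters.

The cube root is what the method actually does. Suppose that the first reciprocal steplength is inside the lower cluster, as in Raydan's experiment, and that both clusters shrink with fixed shape. For every initial gradient without zero eigencomponents, the $k$-th gradient then has the exact order $\delta^{\lfloor k/3\rfloor}$. Thus the method spends three iterations on each power of $\delta$, where CG needs at most two. Our lower bounds concern finite horizons, the longest of order $1/d$. We do not prove a matching lower bound as $k\to\infty$ with $\delta$ fixed.

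Several of our tools are borrowed. The use of spectral measures goes back to Akaike [1]. The linear recurrence for two eigenvalues and its complex form are from [2, 3]. Piecewise linear models for logarithms of gradient components were studied by Dai and Fletcher [4], and were used rigorously in three dimensions by Gu [6]. Our main new step is a counting argument that holds whatever happens inside the clusters.

The chapters are arranged as follows.

In Chapter 2, we fix the notation. In Chapter 3, we relate the method to a linear recurrence with saturation.

In Chapter 4, we establish the factor (1.1) for every run in which the two clusters become unbalanced. In Chapter 5, we bound the time this takes and show that the remaining runs are exceptional.

In Chapter 6, we prove the lower bounds. Chapter 7 contains final remarks and open questions.

## Chapter 2. The Barzilai and Borwein Method on Two Clusters

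Let $f(x)=\frac12(x-x_*)^tA(x-x_*)$, where $A$ is symmetric positive definite. As in [9], the steplength is $1/\alpha_k$, and the gradients satisfy

$$
g_{k+1}=\Big(I-\frac1{\alpha_k}A\Big)g_k,\qquad \alpha_{k+1}=\frac{g_k^tAg_k}{g_k^tg_k}. \tag{2.1}
$$

We take $g_0\ne0$. If a gradient vanishes, all later ones are set to zero. Norms are Euclidean. Our standing assumptions are $0<a<b$, $\delta>0$ and

$$
\operatorname{spec}(A)\subset[a,a+\delta]\cup[b-\delta,b],\qquad \varepsilon\le10^{-3},\qquad \alpha_0\in[a,b]. \tag{2.2}
$$

Any other positive $\alpha_0$ can be handled by starting the count at $k=1$. Notice that $d\le\varepsilon$, $\delta/a=\beta\varepsilon$ and $\rho<1$. Since every $\alpha_k$ is in $[a,b]$, one iteration multiplies the size of each eigencomponent by at most $\kappa$.

Write $g_k=g_k^-+g_k^+$, where the two parts belong to the lower and the upper cluster. Define

$$
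\ell_k=\|g_k^-\|,\qquad h_k=\|g_k^+\|,\qquad p_k=\frac{h_k^2}{\|g_k\|^2},\qquad q_k=1-p_k,\qquad y_k=\log\frac{h_k^2}{\ell_k^2}.
$$

We rescale the spectrum by $t=(\lambda-a)/(b-a)$ and set $\tau_k=(\alpha_k-a)/(b-a)$. The clusters become $[0,d]$ and $[1-d,1]$.

When $\ell_kh_k\neq0$, let $\nu_k^\pm$ be the probability measures on the two clusters whose weights are proportional to the squared eigencomponents of $g_k^\pm$. We call them the *shapes* at time $k$, and denote their means by $\mu_k^\pm$. Put

$$
U_k^2=\int(t-\tau_k)^2\,d\nu_k^-,\qquad V_k^2=\int(t-\tau_k)^2\,d\nu_k^+ .
$$

Then (2.1) gives

$$
\ell_{k+1}=\frac{b-a}{\alpha_k}U_k\ell_k,\qquad h_{k+1}=\frac{b-a}{\alpha_k}V_kh_k,\qquad \tau_{k+1}=q_k\mu_k^-+p_k\mu_k^+ . \tag{2.3}
$$

Also, $\nu_{k+1}^\pm$ is proportional to $(t-\tau_k)^2\nu_k^\pm$.

Finally, define $D$ by

$$
1+e^D=\frac1{32d},
$$

so that $D>3.4$. The *escape time* $k_0$ is the first $k$ with $|y_k|>D$, where the values $y_k=\pm\infty$ are allowed. If there is no such $k$, then $k_0=\infty$.

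## Chapter 3. Relationship to a Saturated Linear Recurrence

In this chapter both parts of the gradient are assumed to be nonzero at the times considered. With $\sigma_k=\log(U_{k+1}/V_{k+1})$ for $k\ge-1$, equations (2.3) yield

$$
y_{k+2}=y_{k+1}-2\sigma_k . \tag{3.1}
$$

For two exact eigenvalues, $\sigma_k=y_k$. Lemma 3.1 shows that this remains nearly true up to the level $D$. Beyond that level, only a one-sided bound survives. From now on $\eta=1/10$.

**Lemma 3.1** For $k\ge0$:

1. If $|y_k|\le D$, then $|\sigma_k-y_k|\le3.2\,d\,(1+e^{|y_k|})\le\eta$.
2. If $y_k\ge D$, then $\sigma_k\ge D-\eta$. If $y_k\le-D$, then $\sigma_k\le-D+\eta$.
3. We have $\ell_{k+1}\le\beta\ell_k$ and $\ell_{k+2}\le\beta e^{-w_k}\ell_{k+1}$, where $w_k=\max(0,-\sigma_k-\log\kappa)$.
4. If $y_k\ge D$, then $h_{k+2}\le\rho\,h_{k+1}$.

**Proof:** From the location of the clusters,

$$
\tau_k-d\le U_k\le\max(\tau_k,d),\qquad 1-\tau_k-d\le V_k\le\max(1-\tau_k,d). \tag{3.2}
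$$

By (2.3), $|\tau_{k+1}-p_k|\le d$. Hence

$$
p_k-2d\le U_{k+1}\le p_k+d,\qquad q_k-2d\le V_{k+1}\le q_k+d. \tag{3.3}
$$

For claim 1, let $u=d(1+e^{|y_k|})=d/\min(p_k,q_k)\le1/32$. Both $U_{k+1}/p_k$ and $V_{k+1}/q_k$ lie in $[1-2u,1+u]$. Since $y_k=\log(p_k/q_k)$,

$$
|\sigma_k-y_k|\le\log\frac{1+u}{1-2u}\le\frac{3u}{1-2u}\le3.2u .
$$

If $y_k\ge D$, then $q_k\le32d$, and so $\sigma_k\ge\log\frac{1-34d}{33d}\ge D-\eta$. The other half of claim 2 is symmetric.

Next, $\alpha_k=a(1-\tau_k)+b\tau_k\ge\max(a,b\tau_k)$. With (3.2) this gives $(b-a)U_k/\alpha_k\le\beta\max(1,\varepsilon)=\beta$. Because $V_{k+1}\le1$, we also have $(b-a)U_{k+1}/\alpha_{k+1}\le\beta\kappa e^{\sigma_k}$. This proves claim 3.

In claim 4, $V_{k+1}\le33d$ and $\alpha_{k+1}\ge b(1-33d)$. Thus $h_{k+2}/h_{k+1}\le35\beta d\le\rho$. □

The following model shows where the exponent comes from. It is justified in Chapter 6.

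**Example 3.1** Let $\operatorname{sat}\xi=\max(-1,\min(1,\xi))$, and consider

$$
\xi_{k+2}=\xi_{k+1}-2\operatorname{sat}\xi_k . \tag{3.4}
$$

For each $|s|<1$, this recurrence has the solution of period six

$$
s,\quad 2+s,\quad 2-s,\quad -s,\quad -2-s,\quad -2+s . \tag{3.5}
$$

Think of $\xi_k$ as $y_k/D$. Two entries of (3.5) are below $-1$. Each of them puts the next Rayleigh quotient at the lower cluster, which multiplies $\ell_k$ by a factor of order $\delta$. When $s=0$ nothing else is gained, and six iterations produce $\delta^2$.

## Chapter 4. Convergence Analysis for the Two Clusters Case

We now show that no run does worse than Example 3.1 once it has escaped. The difficulty is that $|\sigma_k|$ has no upper bound. A Rayleigh quotient may fall very near an eigenvalue and set off a long excursion. We will see that such an excursion is always paid for in advance.

Call a run *regular* if $\ell_0h_0\ne0$ and $\alpha_0$ is not an eigenvalue. In a regular run, each $\alpha_k$ with $k\ge1$ lies strictly between the smallest and the largest eigenvalue present in $g_0$. By induction these two components never vanish, so every $y_k$ is finite. The next two lemmas concern regular runs.

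Put $F=D-\log\kappa-5\eta$. Since $e^D/\kappa=(1-32d)/(32\varepsilon)$,

$$
F>2.9,\qquad \beta e^{-F/3}\le\beta(55\varepsilon)^{1/3}\le\rho. \tag{4.1}
$$

We say that an index $k$ is *low* if $y_k\le-D+4\eta$. For a low index, Lemma 3.1 gives

$$
X_k:=-\sigma_k-D+5\eta\ge0,\qquad w_k\ge F+X_k. \tag{4.2}
$$

We say that $i$ *starts a low pair* if $i$ and $i+1$ are both low.

**Lemma 4.1** If $y_j\ge D$, then there is a first $m>j$ with $y_m<D$. Either $m$ or $m+1$ starts a low pair.

**Proof:** Whenever $y_k\ge D$, we have $y_{k+2}\le y_{k+1}-2(D-\eta)$. So $m$ exists. Taking $k=m-1$ gives

$$
y_{m+1}\le y_m-2D+2\eta<-D+2\eta,
$$

and $m+1$ is low. If $y_m\le-D$, then $m$ is low as well. Otherwise $|y_m|<D$, and

$$
y_{m+2}\le y_{m+1}-2y_m+2\eta\le-y_m-2D+4\eta<-D+4\eta . \qquad\square
$$

**Lemma 4.2** If $i$ starts a low pair, then

$$
\sum_{k=i}^{K-1}w_k\ge\frac{(K-i)F}3\qquad\text{for all }K\ge i. \tag{4.3}
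$$

Consequently, $\ell_k\le\rho^{k-i-1}\ell_{i+1}$ for all $k\ge i+1$.

**Proof:** The last statement follows from (4.3), (4.1) and claim 3 of Lemma 3.1. For (4.3), it is enough to find an index $i'>i$ that starts a low pair and to verify the inequality for $K\le i'$, because the argument can then be repeated from $i'$.

Let $X=X_i+X_{i+1}$. By (4.2), $w_i\ge F$ and $w_i+w_{i+1}\ge2F+X$. Hence (4.3) holds for all $K\le i+6$.

If $i+2$ is low, take $i'=i+1$. Otherwise $u=y_{i+2}>-D+4\eta$, and (3.1) gives

$$
u\le D-6\eta+2X_i,\qquad y_{i+3}=u+2D-10\eta+2X_{i+1}>D-6\eta. \tag{4.4}
$$

If $u\ge0$, then $y_{i+3}\ge D$. If $u<0$, then $y_{i+4}\ge y_{i+3}-2u-2\eta\ge2D-12\eta\ge D$. So Lemma 4.1 applies with $j=i+3$ or $j=i+4$. It provides $m$, and an index $i'\in\{m,m+1\}$ that starts a low pair. If $m\le i+5$ we are done.

Suppose that $m=i+6+J$ with $J\ge0$, and set $v=D+\min(u,D)$. We claim that

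$$
y_{i+4}\le3D-v+2X-8\eta. \tag{4.5}
$$

For $u\le D$, this follows from the formula for $y_{i+3}$ and $\sigma_{i+2}\ge u-\eta$. For $u>D$, both parts of (4.4) and $\sigma_{i+2}\ge D-\eta$ give $y_{i+4}\le D+2X-14\eta$, which implies (4.5).

For $i+3\le k<m$ we have $y_k>D-6\eta$, and therefore $\sigma_k\ge D-7\eta$. Thus

$$
D\le y_{m-1}\le y_{i+4}-2(J+1)(D-7\eta).
$$

Combining this with (4.5), we obtain

$$
X\ge\frac{v-6\eta}2+J(D-7\eta). \tag{4.6}
$$

When $v$ is small, the index $i+2$ is almost low and makes its own contribution. Indeed, if $u\le D$ then

$$
w_{i+2}\ge-u-\eta-\log\kappa=F+4\eta-v .
$$

The bound $w_{i+2}\ge F+4\eta-v$ also holds for $u>D$, where its right side is negative. Since $w_{i+2}\ge0$, it follows that $w_{i+2}\ge(F+4\eta-v)/2$. Adding (4.6), we find

$$
w_i+w_{i+1}+w_{i+2}\ge\frac52F-\eta+J(D-7\eta)\ge\frac{(7+J)F}3 .
$$

Here we used $F\ge6\eta$ and $D-7\eta\ge F-2\eta\ge F/3$. As $i'-i\le7+J$, this proves (4.3) for the remaining $K\le i'$. □

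Theorem 4.1 turns this count into a bound for the whole gradient.

**Theorem 4.1** Assume (2.2). If the escape time $k_0$ is finite, then

$$
\|g_k\|\le\frac{\kappa^6}{d}\;\rho^{\,k-k_0-8}\,\|g_0\|\qquad\text{for all }k\ge0. \tag{4.7}
$$

**Proof:** We first reduce to regular runs. By adding an inactive eigenvalue if necessary, we may assume that both clusters contain eigenvalues. Regular data $(g_0,\alpha_0)$ are then dense. Each $g_k$ is a continuous function of the data; at points where $g_{k-1}=0$ this follows from $\|g_k\|\le\kappa\|g_{k-1}\|$.

Moreover $g_{k_0}\ne0$, since one iteration cannot annihilate both parts of the gradient. So the condition $|y_{k_0}|>D$ is open, and a small perturbation cannot increase $k_0$. It therefore suffices to prove (4.7) for regular runs.

For $k<k_0$ we have $\|g_k\|^2\le(1+e^D)\ell_k^2\le(1+e^D)\|g_0\|^2$. Hence

$$
\|g_k\|\le\kappa(1+e^D)^{1/2}\|g_0\|\qquad(k\le k_0), \tag{4.8}
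$$

which gives (4.7) in this range.

Next we show that

$$
\ell_k\le\kappa^3\rho^{k-k_0-6}\|g_{k_0}\|\qquad(k\ge k_0). \tag{4.9}
$$

If $k_0$ starts a low pair, this follows from Lemma 4.2. If not, then $y_j\ge D$ for some $j\in\{k_0,k_0+2\}$. Indeed, when $y_{k_0}<-D$ and $k_0+1$ is not low, (3.1) gives $y_{k_0+2}>D$.

Take $m$ from Lemma 4.1, and let $i\le m+1$ start a low pair, with $i\ge m$. By claim 4 of Lemma 3.1,

$$
\ell_k\le h_k\le\kappa\rho^{k-j-1}\|g_j\|\qquad(j\le k<m).
$$

Since $\ell_k$ is decreasing, $\ell_k\le\kappa\rho^{k-j-4}\|g_j\|$ for $j\le k\le i+1$. Lemma 4.2 extends this to all larger $k$. Now (4.9) follows from $\|g_j\|\le\kappa^2\|g_{k_0}\|$ and $j\le k_0+2$; for $k_0\le k<j$ it is immediate.

Finally, we prove by induction that

$$
h_k\le\kappa^5e^{D/2}\rho^{k-k_0-8}\|g_{k_0}\|\qquad(k\ge k_0). \tag{4.10}
$$

This is clear for $k\le k_0+1$. For larger $k$ there are two cases. If $y_{k-2}\ge D$, then $h_k\le\rho h_{k-1}$. If $y_{k-2}<D$, then $h_k\le\kappa^2h_{k-2}\le\kappa^2e^{D/2}\ell_{k-2}$, and (4.9) applies.

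Inequalities (4.8), (4.9) and (4.10), together with $1+e^D\le1/d$, give (4.7). □

The second steplength of Barzilai and Borwein uses $\alpha_{k+1}=g_k^tA^2g_k/g_k^tAg_k$. For that choice, the vectors $A^{1/2}g_k$ satisfy (2.1). So the theorem holds for it as well, with $k_0$ computed from these vectors and an extra factor $\kappa^{1/2}$.

## Chapter 5. The Exceptional Initial Data

It remains to control $k_0$. Following Dai [3], we use a complex coordinate. Let $\omega=(1+i\sqrt7)/2$, so that $\omega+\bar\omega=1$ and $\omega\bar\omega=2$. Put $z_k=y_{k+1}-\bar\omega y_k$. Then (3.1) becomes

$$
z_{k+1}=\omega z_k-2(\sigma_k-y_k). \tag{5.1}
$$

Since $\operatorname{Im}z_k=\frac{\sqrt7}2y_k$ and $|z_k|^2=4\sigma_{k-1}^2-2\sigma_{k-1}y_k+2y_k^2$, we have

$$
|y_k|\le0.76\,|z_k|,\qquad|\sigma_{k-1}|\le0.54\,|z_k|. \tag{5.2}
$$

**Theorem 5.1** Assume (2.2), and let $\gamma=|\tau_0-\frac12|$.

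1. If $\alpha_0$ lies in one of the two cluster intervals, then $k_0\le1$.
2. If $|\alpha_0-(a+b)/2|\ge25\delta$, then $k_0\le2+4\log(D/\gamma)$.
3. If $k_0=\infty$, then $|y_k|\le30d$ and $|\alpha_k-(a+b)/2|\le12\delta$ for all $k\ge0$.

**Proof:** Suppose that $\tau_0\le d$ and $|y_0|\le D$. Then $U_0\le d$ and $V_0\ge1-2d$, so

$$
y_1\ge-D+2\log\frac{1-2d}d>D .
$$

The upper cluster is symmetric. This proves claim 1.

For the other claims we may assume $k_0\ge2$, and we consider indices $k\le k_0-2$. For these, $|z_k|\le2D$. By convexity, $d(1+e^y)\le2d+y/(32D)$ on $[0,D]$. Hence Lemma 3.1 and (5.2) give $2|\sigma_k-y_k|\le13d+0.05|z_k|$. By (5.1),

$$
|z_{k+1}|-39d\ge\tfrac43\,(|z_k|-39d). \tag{5.3}
$$

Also, (3.2) and $U_k,V_k\le1$ imply

$$
|2\tau_k-1|\le|U_k-V_k|+2d\le|\sigma_{k-1}|+2d\le0.54|z_k|+2d. \tag{5.4}
$$

If $\gamma\ge25d$, then (5.4) gives $|z_0|-39d\ge1.9\gamma$. By (5.3), $k_0$ is finite and $(4/3)^{k_0-2}\,1.9\gamma\le2D$. As $D/\gamma>6$, claim 2 follows.

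If $k_0=\infty$, the sequence $\{z_k\}$ is bounded, and (5.3) forces $|z_k|\le39d$ for every $k$. Now (5.2) and (5.4) give claim 3. □

The next result covers all choices of $\alpha_0$, including an exact line search at the first iteration.

**Theorem 5.2** There is an absolute constant $d_0>0$ with the following property. If (2.2) holds and $d\le d_0$, then the set of $x_0$ for which some $\alpha_0\in[a,b]$ gives $k_0=\infty$ has Lebesgue measure zero.

**Proof:** Consider two runs with $k_0=\infty$ and with the same initial shapes $\nu_0^\pm$. We show that they have the same $y_0$ and $\tau_0$. Let $\Delta$ denote the difference between the runs, and put $S_k=\sum_{j<k}|\Delta\tau_j|$. All implied constants are absolute.

By Theorem 5.1, $y_k=O(d)$ and $\tau_k=\frac12+O(d)$ in both runs. On each cluster, the density of one shape at time $k$ with respect to the other is proportional to $e^{\varphi}$, where

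$$
\varphi(t)=2\sum_{j<k}\log\left|\frac{t-\tau_j'}{t-\tau_j}\right| .
$$

We have $|\varphi'|\le9S_k$, so the oscillation of $\varphi$ on the cluster is at most $9dS_k$.

Let $\psi$ be a function with $|\psi'|\le2$. Its mean under the normalized measure $e^{r\varphi}\nu_k^\pm$ has as its $r$-derivative the covariance of $\psi$ and $\varphi$, which is $O(d^2S_k)$. Hence exchanging the shapes changes $\mu_k^\pm$, $U_k^2$ and $V_k^2$ by $O(d^2S_k)$.

On the ranges in question,

$$
\frac{dp}{dy}=\frac14+O(d),\qquad \frac{\partial\log U}{\partial\tau}=2+O(d),\qquad \frac{\partial\log V}{\partial\tau}=-2+O(d).
$$

Therefore (2.3) and (3.1) give

$$
4\Delta\tau_{k+1}=(1+O(d))\Delta y_k+O(d^2S_k),
$$

$$
\Delta y_{k+1}=\Delta y_k-(8+O(d))\Delta\tau_k+O(d^2S_k).
$$

Set $\zeta_k=\Delta y_k-4\bar\omega\Delta\tau_k$. Since $|\Delta y_k|+|\Delta\tau_k|=O(|\zeta_k|)$, there is an absolute constant $C$ such that

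$$
|\zeta_{k+1}-\omega\zeta_k|\le Cd\sum_{j\le k}|\zeta_j| .
$$

If $4Cd\le\sqrt2-\frac43$, induction gives $|\zeta_{k+1}|\ge\frac43|\zeta_k|$ for all $k$, because the sum is then at most $4|\zeta_k|$. But $\{\zeta_k\}$ is bounded. So $\zeta_0=0$, as claimed.

It follows that the set of exceptional gradients meets each half-line $\{g^-+rg^+:r>0\}$ at most once. This set is closed in $\mathbb R^n\setminus\{0\}$, because $k_0<\infty$ is an open condition and $[a,b]$ is compact. By Fubini's theorem, with polar coordinates for $g^+$, it has measure zero. The map $x_0\mapsto g_0$ is an affine bijection, and the result follows. □

Theorems 4.1, 5.1 and 5.2 combine to give our upper bound.

**Corollary 5.1** Assume (2.2). If $|\alpha_0-(a+b)/2|\ge25\delta$, then for every $x_0$,

$$
\limsup_{k\to\infty}\|g_k\|^{1/k}\le4\beta\varepsilon^{1/3}.
$$

If $d\le d_0$, then for almost every $x_0$ this holds for all $\alpha_0\in[a,b]$.

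## Chapter 6. Sharpness of the Rate

### 6.1 Fixed Initial Data and Shrinking Clusters

In this section $a$ and $b$ are fixed and $\delta\to0$. The matrix $A$ is diagonal, with lower eigenvalues $a+\delta\theta_i$ and upper eigenvalues $b-\delta\theta_j'$. The numbers $\theta_i,\theta'_j\in[0,1]$ are fixed, and each of the two families contains $0$ and $1$. The vector $g_0$ is fixed and has no zero component. We put $L=\log(1/d)$.

Along a sequence $\delta\to0$, we call the shapes at time $k$ *nondegenerate* if their weights converge, with positive limits at both endpoints of both clusters. The index $k$ may depend on $\delta$.

**Lemma 6.1** Suppose that $y_k/L\to\xi$ with $|\xi|\ne1$, and that the shapes at times $k$ and $k+1$ are nondegenerate. Then so are the shapes at time $k+2$. Furthermore:

1. If $|\xi|<1$, then $U_{k+1}/p_k\to1$ and $V_{k+1}/q_k\to1$.
2. If $\xi<-1$, then $U_{k+1}/d$ has a finite positive limit and $V_{k+1}\to1$.
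3. If $\xi>1$, then $V_{k+1}/d$ has a finite positive limit and $U_{k+1}\to1$.

**Proof:** In the first case $d=o(\min(p_k,q_k))$. So $|t-\tau_{k+1}|$ is uniformly asymptotic to $p_k$ on the lower cluster, and to $q_k$ on the upper one. The limiting shapes do not change.

In the second case $p_k=o(d)$. By (2.3), $\tau_{k+1}/d$ tends to the limit $\bar\theta$ of $\mu_k^-/d$, and $0<\bar\theta<1$ by nondegeneracy. The limiting lower weights are multiplied by $(\theta_i-\bar\theta)^2$, which is positive at both endpoints. The limiting upper shape does not change. The third case is symmetric. □

Thus the limits $\xi_k$ of $y_k/L$ obey (3.4) for as long as they avoid $\pm1$. Moreover, by (2.3),

$$
\frac1L\log\frac{\ell_{k+2}}{\ell_{k+1}}\longrightarrow\min(0,\operatorname{sat}\xi_k). \tag{6.1}
$$

**Theorem 6.1** In the setting of this section, the following hold.

1. Let $\alpha_0=a+\theta\delta$ with $\theta\in(0,1)$ fixed. For each $k$ there are constants $0<c_k\le C_k$ such that, for all small $\delta$,
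$$
c_k\,\delta^{\lfloor k/3\rfloor}\le\|g_k\|\le C_k\,\delta^{\lfloor k/3\rfloor}.
$$
2. Let $\alpha_0\in(a,b)$ be fixed, with $(y_0,\tau_0)\ne(0,\frac12)$. For each $s\in(0,1)$ there are widths $\delta_r\to0$ and indices $K_r=O(\log\log(1/\delta_r))$ such that, for every fixed $j$,
$$
\frac{\|g_{K_r+6j}\|}{\|g_{K_r}\|}=\delta_r^{\,(2+s)j+o(1)} .
$$

**Proof:** In claim 1, $U_0/d$ has a positive limit, $V_0\to1$, and the shapes at times $0$ and $1$ are nondegenerate. So $y_0=O(1)$ and $y_1=2L+O(1)$. By Lemma 6.1 and induction, $y_k=\xi_kL+O(1)$, where $\xi_k$ is the cycle $0,2,2,0,-2,-2$.

The number $U_k$ has exact order $d$ when $k\equiv0$ or $5\pmod 6$, and exact order $1$ otherwise. Hence, for $k=6j,\dots,6j+5$, the exact orders of $\ell_k$ are

$$
\delta^{2j},\ \delta^{2j+1},\ \delta^{2j+1},\ \delta^{2j+1},\ \delta^{2j+1},\ \delta^{2j+1}.
$$

Since $\|g_k\|=\ell_k(1+e^{y_k})^{1/2}$, claim 1 follows.

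In claim 2, $y_1=y_0-2\log(\tau_0/(1-\tau_0))+O(d)$. Thus $z_0=\hat z_0+O(d)$, where $\hat z_0\ne0$ does not depend on $\delta$. Put $\hat z_k=\omega^k\hat z_0$ and $\hat y_k=\frac2{\sqrt7}\operatorname{Im}\hat z_k$.

The number $\omega/\bar\omega=(-3+i\sqrt7)/4$ is not an algebraic integer, so it is not a root of unity. Hence there are indices $k_r\to\infty$ with $\arg\hat z_{k_r}\to0$. Define $\delta_r$ by $L=|\hat z_{k_r}|/(2-s)$. Then $2^{k_r/2}=O(L)$, and

$$
\frac{\hat y_{k_r}}L\to0,\qquad\frac{\hat y_{k_r-1}}L\to-\frac{2-s}2,\qquad\frac{|\hat y_k|}L\le\frac{2-s}{\sqrt7}\quad(k\le k_r-2).
$$

So $|\hat y_k|\le(1-s/2+o(1))L$ for all $k\le k_r$.

As long as $|y_k|\le(1-s/4)L$, Lemma 3.1 bounds the last term of (5.1) by $O(d^{s/4})$. The accumulated error $|z_k-\hat z_k|$ is then $O(2^{k/2}d^{s/4})=O(Ld^{s/4})=o(1)$. By induction, both bounds hold for all $k\le k_r$.

Each of these $O(\log L)$ iterations changes the ratios of weights within a cluster by a factor $1+O(d^{s/4})$. Therefore the shapes at times $k_r$ and $k_r+1$ are nondegenerate, and $(y_{k_r},y_{k_r+1})/L\to(0,2-s)$.

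From this pair, (3.4) produces

$$
0,\quad2-s,\quad2-s,\quad-s,\quad-2-s,\quad-2+s,\quad s,\quad 2+s,\ \dots
$$

No entry equals $\pm1$, and from the fourth entry on this is the cycle (3.5). Over one period, the right sides of (6.1) add up to $-(2+s)$, while $y_k$ changes by $o(L)$. Claim 2 follows with $K_r=k_r+4$. □

By claim 2, the exponent per iteration takes every value in $(\frac13,\frac12)$ along suitable sequences of widths, for one and the same initial gradient.

### 6.2 A Lower Bound over a Long Horizon

The constants in Theorem 6.1 depend on $k$, $a$ and $b$. Our last result has absolute constants, and it also confirms the dependence of $\rho$ on $\kappa$.

**Theorem 6.2** There are absolute constants $c,d_1>0$ with the following property. Let $\varepsilon\le10^{-3}$, $d\le d_1$, $A=\operatorname{diag}(a,a+\delta,b-\delta,b)$ and $\alpha_0=a+\delta/2$. Then there is $g_0\ne0$ such that

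$$
\|g_{3j}\|\ge\frac12\Big(\frac{\rho}{16}\Big)^{3j}\|g_0\|\qquad\text{for }0\le j\le c/d .
$$

**Proof:** The iteration for $\tau_k$, $y_k$ and the shapes depends only on $d$, and it is invariant under the reflection $t\mapsto1-t$. Let $M(x)=e^x/(1+e^x)$. In each cluster, let $n^\pm$ be the logarithm of the weight at the inner eigenvalue divided by the weight at the outer one.

Consider a time $k$ at which $\tau_k=dM(\phi)$, and suppose that the state $(y,n^-,n^+,\phi)$ lies in the cube $Q=[-1,1]^4$. Put

$$
u=M(n^-)(1-M(\phi))^2+(1-M(n^-))M(\phi)^2,\qquad v=M(n^+)(1-M(n^+)).
$$

We follow three iterations. All errors are uniform on $Q$.

- At iteration $k$ we have $U_k^2=d^2u$ and $V_k=1+O(d)$. The number $n^-$ becomes $n^--2\phi$, and $n^+$ changes by $O(d)$.
- At iteration $k+1$ we have $U_{k+1}=p_k+O(d)$ and $V_{k+1}=q_k+O(d)$. Both $n^-$ and $n^+$ change by $O(d)$. It follows that $q_{k+1}$ and $q_{k+2}$ are $O(d^2)$. So $1-\tau_{k+2}$ and $1-\tau_{k+3}$ both equal $d(M(n^+)+O(d))$.
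- At iteration $k+2$ we have $V_{k+2}^2=d^2(v+O(d))$ and $U_{k+2}=1+O(d)$. The number $n^+$ becomes $-n^++O(d)$, and $n^-$ changes by $O(d)$.

By (3.1), $y_{k+3}=-y-\log(u/v)+O(d)$. After a reflection, the new state is of the same kind as the old one, and it equals

$$
\big(y+\log(u/v),\ -n^+,\ n^--2\phi,\ n^+\big)+R. \tag{6.2}
$$

Here $R$ is a continuous function on $Q$ of size $O(d)$. Extend $R$ to $\mathbb R^4$ by composing it with the projection onto $Q$. We iterate the extended map (6.2) from $(0,n_0^-,n_0^+,0)$.

Let $N_j$ be the third coordinate after $j$ applications. Then

$$
N_0=n_0^+,\qquad N_1=n_0^-+O(d),\qquad N_{j+2}=-3N_j+O(d). \tag{6.3}
$$

Take $J=\lceil c/d\rceil$. The continuous map $(n_0^+,n_0^-)\mapsto(N_{2J},N_{2J+1})$ differs from $(-3)^J$ times the identity by a bounded function. By Brouwer's theorem it has a zero, which we use as initial data.

Reading (6.3) backwards gives $N_j=O(d)$ for $j\le2J+1$, with an absolute constant. By (6.2), the coordinates $n^-$ and $\phi$ are then $O(d)$ too. Hence $u$ and $v$ equal $\frac14+O(d)$, and the first coordinate moves by $O(d)$ at each application. For small $c$ and $d_1$, the first $2J$ states remain in $Q$. They therefore describe a true run.

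Return to the original orientation. In each group of three iterations, one has $\alpha_k\le a+\delta$ and $U_k\ge d/3$. By (2.3), it multiplies $\ell_k$ by at least $\delta/(4a)=\beta\varepsilon/4$. The other two have $U_k\ge1/4$, since $|y|\le1$, and each multiplies $\ell_k$ by at least $\beta/4$. Thus

$$
\ell_{3j}\ge(\beta^3\varepsilon/64)^j\ell_0=(\rho/16)^{3j}\ell_0 .
$$

Finally, $\ell_0=\|g_0\|/\sqrt2$. □

For this $\alpha_0$ we have $k_0\le1$. So, for fixed $a$ and $b$, Theorem 4.1 gives $\|g_k\|\le K\rho^k\|g_0\|$ with $K$ bounded by a power of $1/\delta$. Theorem 6.2 shows that $\rho$ cannot be replaced by $\rho/32$ in such a bound, even if $K$ is allowed to be as large as $e^{o(1/\delta)}$.

## Chapter 7. Concluding Remarks

We have shown that two tight clusters give the Barzilai and Borwein method the factor $4\beta\varepsilon^{1/3}$, apart from runs that stay balanced forever. Among bounds that hold at every iteration with a prefactor of moderate size, this factor is optimal up to an absolute constant. The results apply to the preconditioned method of [9] whenever the preconditioned matrix satisfies (2.2). Our constants do not cover Raydan's particular experiment, in which $\varepsilon$ is close to $1$. They describe what happens as his clusters are narrowed.

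It is natural to vary the number of clusters. For one cluster, Lemma 4.1 of [9] gives the factor $\delta/a$. For four clusters, no factor tending to zero with $\delta$ can hold for almost every initial point. Indeed, Li, Jiang and Hong [7] found matrices of order four for which, with an exact first line search, an open set of initial points satisfies $\|g_k\|\ge10^{-6k}\|g_0\|$ for all $k$. The case of three clusters remains open, and the methods of [6] may be relevant to it.

A second open question concerns the limit $k\to\infty$ for fixed $\delta$. Corollary 5.1 bounds the R-linear factor by a multiple of $\delta^{1/3}$, but our lower bound stops after about $1/d$ iterations. Over long periods the parameter $s$ in (3.5) can drift, so the asymptotic exponent of a typical run may be larger than $1/3$. Determining it would require an understanding of the motion inside the clusters, which our upper bound avoids.
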